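# Exploratory Grasping without Pose Recognition: Quasi-Polynomial Learning under Arbitrary Toppling

Claude

*Autonomous unpublished manuscript*

## Abstract

In Exploratory Grasping, a robot learns to pick up an unknown object by attempting grasps, dropping the object after each success and letting it topple after each failure. Existing guarantees require the robot to recognize the object's pose. We remove this requirement. The problem becomes a partially observable Markov decision process (POMDP) with arbitrary hidden dynamics and an arbitrary, possibly useless, camera. Consider an object with $N$ poses and $K$ grasps, where the success probabilities in each pose have maximum at least $\epsilon$ and sum at most $m$, with $m\ge3$. We give an algorithm, Plan Overlay Exploration (POE), that attains a $1-\eta$ fraction of the success rate of the best history-dependent policy. It uses $\exp(O(m\log^3(NK/\epsilon\eta)))$ attempts, times a factor nearly linear in the number of images. This is quasi-polynomial for every object when $K$ is fixed, and for every $K$ when good grasps are sparse. No observability, separation or mixing condition is needed. We also prove that $\exp(\Omega(\log^2(N/\epsilon)))$ attempts are necessary, even with three grasps and $\eta=1/2$. The guarantees concern the number of attempts, not computation.

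## 1 Introduction

Danielczuk et al. [1] introduced Exploratory Grasping for objects with few reliable grasps, on which general-purpose planners fail repeatedly. Their algorithm, BORGES, runs one bandit for each pose that an overhead camera can distinguish, and treats poses with the same image as one state. However, such poses can differ in friction, porosity or center of mass, and so need different grasps. Sanders et al. [3] document the repeated failures caused by invisible properties of this kind. In their experiments, a policy with memory more than doubled the picks per hour.

Hidden poses change what must be learned. Suppose that two equally likely poses look alike, never topple, and each admit a different perfect grasp. A fixed grasp eventually fails forever. Random choice has success rate at most $1/2$, while trying the grasps in turn has rate $2/3$. With toppling, the robot must learn a whole sequence of grasps aimed at a pose that moves unseen. Trying all sequences takes a number of attempts exponential in $K/\epsilon$, and an exponential cost is unavoidable for general POMDPs [4].

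We show that one feature of the model in [1] removes this cost: the grasp affects whether the attempt succeeds, but not how the object topples after a failure. This paper contributes:

1. an algorithm, POE, that estimates the failure probability of every adaptive grasp sequence at once, with no condition on the toppling law or the camera (Theorem 5.1);
2. a guarantee against the best history-dependent policy, quasi-polynomial whenever $m$ is polylogarithmic (Theorem 5.2);
3. a lower bound showing that, for bounded $m$, this guarantee is optimal up to the power of the logarithm in the exponent (Theorem 4.1).

## 2 Related Work

The analysis in [1] and its extension to large grasp sets [2] assume recognizable poses. The policies with memory in [3] are designed by hand.

Sample-efficient POMDP algorithms assume that observations or known tests reveal the hidden state [5, 6, 7], or that the state is disclosed afterwards [8]. Neither holds here. Without toppling, our problem is a latent bandit that stops at the first success. The separation-free bounds of Kwon et al. [9, 10] then apply, but they are exponential in the smaller of the horizon and the number of hidden states. They also require the hidden variable to stay fixed. To our knowledge, no subexponential bound was known under arbitrary toppling, even for a fixed number of grasps.

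Our model contains the classical search for a Markovian moving target, studied in [11, 12] with known dynamics. The probability of success is also a submodular function of the attempts made. The submodular bandit algorithms in [13, 14] compete with a greedy solution or a constant-factor approximation, whereas we compete with the optimum.

Our proofs borrow several tools.

- We use Fourier concentration for formulas of small width [15, 16, 17]. The transfer to product spaces uses the two-copy device of [18]. Feng et al. [19] obtain low-degree approximations for correlated distributions from local samplers, and we use Lévy's midpoint construction in that role.
- Measuring a Gram matrix from two observations of one hidden variable appears in [9, 20].
- The determinant potential is standard in kernel bandits [21].
- Designing experiments against an online estimate follows [22], and our bound on that estimate is the argument of [23].
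- Undoing random erasures by complex analysis comes from population recovery [24, 25, 26].

The central new step is Lemma 5.1. It turns the small approximate dimension of failure events into a short list of experiments that certifies every policy, although the robot gets only one attempt before the pose moves.

## 3 Exploratory Grasping with Hidden Poses: Problem Statement

### 3.1 Exploratory Grasping as a POMDP

An object $\theta=(\lambda,\delta,\omega,\phi)$ has poses $[N]$, images $[I]$ and grasps $[K]$. A *cycle* begins with a drop into a hidden pose $s_1\sim\lambda$. At step $t$ of the cycle, the robot sees an image $o_t\sim\omega(s_t,\cdot)$ and chooses an action $a_t$. With probability $\phi_{s_t,a_t}$ the attempt succeeds, the robot receives reward $1$, and a new cycle begins. Otherwise the object topples to $s_{t+1}\sim\delta(s_t,\cdot)$, which may equal $s_t$. The robot observes only images and rewards.

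### 3.2 Assumptions

**Assumption 3.1. Dynamics:** Drops are independent, and the kernels $\delta$ and $\omega$ do not depend on the action. The laws $\lambda$, $\delta$ and $\omega$ are otherwise arbitrary.

**Assumption 3.2. Graspability:** Every pose $s$ satisfies $\max_a\phi_{s,a}\ge\epsilon$.

**Assumption 3.3. Deliberate Failure:** There is an additional action $0$, called a *nudge*, with $\phi_{s,0}=0$ for all $s$.

Apart from the camera, the first two assumptions are those of [1]. We do not need their bound $\delta_{s,s'}\le\epsilon\lambda_{s'}$. The nudge is needed only for exploration, since replacing it by a grasp cannot lengthen a cycle.

**Definition 3.1. Grasp Mass:** Let $m\ge3$ be an upper bound on $\max_s\sum_{a\in[K]}\phi_{s,a}$, and put $p=1/m$.

Every object admits $m=\max(3,K)$. An object with at most three workable grasps per pose admits $m=3$ for every $K$. So does moving-target search in which each action inspects one cell and the target occupies one cell, whatever other hidden state the target carries.

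The robot knows $N,I,K,m$ and $\epsilon$. An upper bound on $N$ suffices, since poses can be duplicated.

### 3.3 Learning Objective

Let $J(\pi,T)$ be the expected fraction of the first $T$ attempts that succeed under a history-dependent policy $\pi$. Define
$$J^*=\sup_\pi\limsup_{T\to\infty}J(\pi,T),\qquad \mathrm{Regret}(\pi,T)=J^*-J(\pi,T).$$
The benchmark may depend on $\theta$, but it uses the same camera as the learner.

A *cycle policy* restarts with fresh randomness at every drop. Its long-run success rate is $J(\pi)=1/V(\pi)$, where $V(\pi)$ is its mean cycle length. We seek a cycle policy $\hat\pi$ with $\mathbb E J(\hat\pi)\ge(1-\eta)J^*$. Relative accuracy is appropriate because $J^*$ can be small.

## 4 The Complexity of Exploratory Grasping with Hidden Poses

We first describe the structure that makes learning possible, and then its limit. All proofs are in Section A of the supplementary material. The symbols $C,C_0,C_1$ denote absolute constants.

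### 4.1 Analyzing the Failure Probability

Fix a horizon $H$. By Assumption 3.1, we may generate $(s_t,o_t)_{t\le H}$ in advance, as if every attempt failed. Write $o=(o_1,\dots,o_H)$.

**Definition 4.1. Plans:** A plan $\sigma$ specifies actions $\sigma_t(o)\in\{0,\dots,K\}$ for $t\le H$, where $\sigma_t$ depends only on $o_1,\dots,o_t$. The plan $\sigma|_h$ follows $\sigma$ for $h$ steps and then nudges. Define
$$F_\theta(\sigma,z)=\mathbb E_\theta\prod_{t=1}^H\bigl(1-z\,\phi_{s_t,\sigma_t(o)}\bigr).$$

Thus $F_\theta(\sigma,1)$ is the probability that all $H$ attempts fail. For $z\in[0,1]$, the value $F_\theta(\sigma,z)$ is the same probability when each action is independently replaced by a nudge with probability $1-z$. At $z=p$, the success events of different grasps can be represented as disjoint.

**Definition 4.2. Marks:** Given the poses and images, draw independent marks $\xi_t\in[K]\cup\{\bot\}$ with $\Pr(\xi_t=a)=p\,\phi_{s_t,a}$ for $a\in[K]$. This is possible because $pm=1$. Put
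$$u_\sigma=\prod_{t=1}^H\mathbf 1[\xi_t\ne\sigma_t(o)],\qquad\text{so that}\qquad \mathbb E_\theta u_\sigma=F_\theta(\sigma,p).$$

Given $o$, each $u_\sigma$ indicates that a Markov chain avoids a sequence of sets. Such indicators can span a space of exponential dimension, but they all lie close to a much smaller space.

**Lemma 4.1.** Let $y_1,\dots,y_H$ be a Markov chain on $n_0$ states, possibly inhomogeneous, and let $0<\beta\le1/2$. There is a linear space of functions of $y$, of dimension at most
$$D=\left\lceil(2Hn_0)^{C_1\log(2H)\log(1/\beta)}\right\rceil,$$
that is within squared $L^2$ distance $\beta$ of $\prod_t\mathbf 1[y_t\notin B_t]$ for every choice of sets $B_1,\dots,B_H$.

The next lemma returns from $z=p$ to $z=1$. It is the only source of the factor $m$ in our exponent.

**Lemma 4.2.** Let $\hat F$ be the average of $F_{\theta'}$ under any distribution on objects $\theta'$. If $\zeta=\max_\sigma|\hat F(\sigma,p)-F_\theta(\sigma,p)|$, then
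$$\max_\sigma|\hat F(\sigma,1)-F_\theta(\sigma,1)|\le2\zeta^{p/4}.$$

### 4.2 A Lower Bound

When poses are visible, polynomially many attempts suffice by tabular reinforcement learning [1]. This fails when they are hidden.

**Theorem 4.1.** Let $d\ge2$ be an integer, $\ell=2^d$ and $\epsilon=1/(4d\ell^3)$. There is a family of objects satisfying Assumptions 3.1–3.3, with $K=m=3$, $I=1$ and $N\le12d\ell+1$, that has the following property. For every algorithm that observes $M$ cycles and returns a cycle policy $\hat\pi$, some object in the family satisfies
$$\mathbb EJ(\hat\pi)\le\bigl(3/\ell+M\ell^{-(d-1)/2}\bigr)J^*.$$
In particular, for $d\ge4$, attaining $J^*/2$ requires $\exp(\Omega(\log^2(N/\epsilon)))$ cycles.

The independence of toppling from the grasp is essential to any subexponential upper bound. Without it, one can build the combination lock of [4] from two parallel chains of poses. Any wrong grasp moves the object to the second chain, which ends in a pose that is hard to lift. Learning then takes $2^{\Omega(N)}$ cycles.

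## 5 Plan Overlay Exploration (POE)

Lemma 4.1 does not itself give an algorithm, because its space depends on the unknown object and consists of functions of hidden variables. POE instead selects a list of plans under its current estimate. It then tests their inner products by running two plans in the same cycle.

Fix $\beta\in(0,1/2]$. Take $D$ from Lemma 4.1 with $n_0=N(K+1)$, and put $n=\lceil(D/\beta)^2\rceil$. Let $\nu$ be any joint law of $(o,\xi)$. It need not come from an object with $N$ poses.

**Definition 5.1. Reference Plans:** The residual of a plan $\sigma$ against plans $\sigma^1,\dots,\sigma^i$ is
$$R_\nu(\sigma\mid\sigma^{1:i})=\min_c\ \mathbb E_\nu\Bigl[\Bigl(u_\sigma-\sum_{j=1}^ic_j(o)\,u_{\sigma^j}\Bigr)^2+\sum_{j=1}^ic_j(o)^2\Bigr],$$
where the $c_j$ are real functions of $o$. Let $\sigma^0$ always nudge. For $i=1,\dots,n$, let $\sigma^i$ maximize $R_\nu(\,\cdot\mid\sigma^{1:i-1})$, breaking ties by a fixed order.

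The minimization separates over $o$. Comparing with $c=0$ shows that we may take $\sum_jc_j(o)^2\le1$ for every $o$, and we always do.

**Definition 5.2. Overlays:** An overlay is an experiment indexed by $e=(i,j,h,a)$ in
$$\mathcal E=\{0,\dots,n\}^2\times[H]\times\{0,\dots,K\}.$$
At step $t\le H$, let $A_t$ be the set of nonzero actions among $\sigma^i_t(o)$, $\sigma^j_t(o)$ and, if $t=h$, the action $a$. The robot selects each member of $A_t$ with probability $p$, and nudges with the remaining probability. It records $Y=o$ if all $H$ attempts fail, and $Y=\dagger$ otherwise.

An overlay uses one action per step, and is well defined because $|A_t|\le3\le m$. Given the poses and images, step $t$ fails with probability $1-p\sum_{b\in A_t}\phi_{s_t,b}=\Pr(\xi_t\notin A_t)$. Hence the law $P^e_\theta$ of $Y$ satisfies
$$P_\theta^e(o')=\mathbb E_\theta\bigl[U_e\mathbf 1[o=o']\bigr],\qquad U_e=u_{\sigma^i}\,u_{\sigma^j}\,\mathbf 1[\xi_h\ne a].\tag{1}$$
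Define $P^e_\nu$ by the same formula, and let
$$\Delta(\nu,\theta)=\sum_{e\in\mathcal E}\|P_\nu^e-P_\theta^e\|_1.$$
The overlays depend only on $\nu$. Nevertheless, they detect every disagreement with every object.

**Lemma 5.1.** For every law $\nu$ and every object $\theta$ with $N$ poses and grasp mass at most $m$,
$$\max_\sigma|\mathbb E_\nu u_\sigma-\mathbb E_\theta u_\sigma|\le7H\sqrt{\beta+\Delta(\nu,\theta)}.$$

Let $\Theta$ be the convex set of all such objects, without imposing Assumption 3.2. Its dimension $q$ is at most $N(N+I+K)$. Given a horizon $H$ and an accuracy $\alpha\in(0,1)$, POE sets
$$\beta=\frac{(\alpha/2)^{8m}}{100H^2},\qquad M=\min\Bigl\{M'\in\mathbb N:\ |\mathcal E|\sqrt{\tfrac{2(1+q\log(3HM'+1))}{M'}}\le\beta\Bigr\}.\tag{2}$$

**Algorithm POE.** Let $Q_1$ be the uniform distribution on $\Theta$.

1. For $k=1,\dots,M$:
   - Let $\nu_k$ be the law of $(o,\xi)$ when $\theta\sim Q_k$, and construct its reference plans.
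   - Run a uniformly random overlay $e_k$ and record $Y_k$. If necessary, finish the cycle with uniformly random grasps.
   - Set $Q_{k+1}(d\theta)\propto P^{e_k}_\theta(Y_k)\,Q_k(d\theta)$.
2. Put $\hat F=\frac1M\sum_{k=1}^M\int F_\theta\,dQ_k$.
3. Let $\hat\sigma$ minimize $\sum_{h=0}^{H-1}\hat F(\sigma|_h,1)$. Return the cycle policy $\hat\pi$ that follows $\hat\sigma$ for $H$ steps and then grasps uniformly at random.

**Theorem 5.1.** For every true object $\theta^*$, POE satisfies
$$\mathbb E\max_\sigma|\hat F(\sigma,1)-F_{\theta^*}(\sigma,1)|\le\alpha,$$
and its number of cycles satisfies
$$M\le I\log(2I)\exp\Bigl(C\log(2H)\log(2HNK)\bigl(m\log(2/\alpha)+\log(2H)\bigr)\Bigr).$$

Choosing a long enough horizon gives our main result.

**Theorem 5.2.** Let $0<\eta\le1/2$, $H=\lceil2K/(\epsilon\eta)\rceil$ and $\alpha=\eta/(4H)$. Under Assumptions 3.1–3.3, POE uses
$$M\le I\log(2I)\exp\Bigl(Cm\log^3\frac{2NK}{\epsilon\eta}\Bigr)$$
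cycles and at most $2HM$ attempts in expectation. It returns a policy with
$$\mathbb EJ(\hat\pi)\ge(1-\eta)J^*.$$
Running POE and then $\hat\pi$ has regret at most $\eta J^*+(2HM+1)/T$ for every $T$.

The bound does not involve the smallest landing probability, a mixing time or any measure of camera quality. In particular, it holds when the poses cannot be identified even from unlimited data.

## 6 Future Work

Two statistical questions remain open. For bounded $m$, the exponent lies between the square and the cube of a logarithm. We also do not know whether the factor $m$ is necessary, so quasi-polynomial learning remains unproved for objects with many good grasps per pose.

POE is not computationally efficient, and even planning is NP-hard in this model. To see this, let the drop select a random clause of a 3-CNF formula. Let grasp $\pm1$ at step $t$ succeed when that value of variable $t$ satisfies the clause. Add the third grasp and the absorbing pose of Section A.3. For polynomially small $\epsilon$, a constant-factor approximation of $J^*$ decides satisfiability. It would be useful to find physical restrictions on toppling that allow efficient computation.

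# Supplementary Material

## A Proofs

We prove the results of Sections 4 and 5 in the order stated.

### A.1 Proof of Lemma 4.1

We use the following consequence of Håstad's switching lemma ([15, 16]; see [17, Section 4.4]). Suppose $G:\{0,1\}^r\to\{0,1\}$ is computed by a CNF of width $w$, and $0<\gamma\le1/2$. Then its Fourier coefficients under the uniform distribution satisfy
$$\sum_{|S|>k}\hat G(S)^2\le\gamma\qquad\text{whenever }k\ge C_0w\log(1/\gamma).\tag{3}$$

We first express the chain through independent variables. Add constant endpoints $y_0$ and $y_{H+1}$. Starting from $(0,H+1)$, recursively split each interval $(l,l')$ with $l'-l\ge2$ at $t=\lfloor(l+l')/2\rfloor$. For each such interval and each pair of endpoint values, create an independent *seed*. Its law is that of $y_t$ given those values of $(y_l,y_{l'})$, and is arbitrary if the pair has probability zero.

Generate the path from the top down, reading at each interval the seed indexed by the endpoint values already generated. Given its endpoints, the interior of an interval of a Markov chain is independent of the exterior. The generated path therefore has the correct law.

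There are $r\le Hn_0^2$ seeds, each with $n_0$ values. Each $y_t$ is computed by a decision tree that reads at most $w=1+\lfloor\log_2H\rfloor$ seeds. Hence $u=\prod_t\mathbf 1[y_t\notin B_t]$ is a conjunction of conditions on at most $w$ seeds each: one condition excludes each leaf that outputs a state in $B_t$.

Take independent copies $X^0,X^1$ of the seed vector. For $b\in\{0,1\}^r$, let $X^b$ take its $i$th coordinate from $X^{b_i}$. For fixed $X^0,X^1$, the function $G(b)=u(X^b)$ is a conjunction of functions of at most $w$ bits, so it is a CNF of width $w$.

Let $u=\sum_Tu_T$ be the orthogonal Efron–Stein decomposition, in which $u_T$ depends only on the seeds in $T$. Let $b$ be uniform, and obtain $b'$ by flipping each bit independently with probability $(1-\rho)/2$. Then $X^{b'}$ is obtained from $X^b$ by resampling each seed with that probability. Computing $\mathbb E[G(b)G(b')]$ in both decompositions gives, for $0\le\rho\le1$,
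$$\mathbb E\sum_S\rho^{|S|}\hat G(S)^2=\sum_T\Bigl(\frac{1+\rho}2\Bigr)^{|T|}\|u_T\|^2.$$
Comparing coefficients of powers of $\rho$ gives
$$\mathbb E\sum_{|S|>k}\hat G(S)^2=\sum_T\|u_T\|^2\Pr\bigl(\mathrm{Bin}(|T|,\tfrac12)>k\bigr)\ge\frac12\sum_{|T|>2k}\|u_T\|^2.$$

Take $k=\lceil C_0w\log(2/\beta)\rceil$. By (3), $u$ is within squared distance $\beta$ of the span of the functions of at most $2k$ seeds. This span does not depend on the sets $B_t$. It is generated by products of at most $2k$ indicators of seed values, so its dimension is at most $(1+Hn_0^3)^{2k}\le D$ for a suitable $C_1$. Finally, apply conditional expectation given $y$ to the span. This fixes $u$ and increases neither the dimension nor the distance. ∎

### A.2 Proof of Lemma 4.2

Fix $\sigma$ and consider the polynomial $G(z)=\hat F(\sigma,z)-F_\theta(\sigma,z)$.

Let $z\in[0,p]$. Form a random plan $\sigma'$ by keeping each step of $\sigma$ independently with probability $z/p$, and nudging otherwise. Every object satisfies $F(\sigma,z)=\mathbb E_{\sigma'}F(\sigma',p)$. Thus $|G|\le\zeta\le1$ on $[0,p]$.

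If $|z-1|\le1$ and $\phi\in[0,1]$, then $|1-z\phi|=|(1-\phi)+\phi(1-z)|\le1$. Thus $|G|\le2$ on this disk.

Put $b=p/(2-p)$. The map $v=z/(2-z)$ sends the open disk, slit along $(0,p]$, onto the right half-plane slit along $(0,b]$. The map $v\mapsto\sqrt{v^2-b^2}$ then sends that domain onto the right half-plane. The slit becomes the segment between $-ib$ and $ib$, and the point $z=1$ becomes $\sqrt{1-b^2}$. The Poisson measure of the segment from this point is
$$\mu=\frac2\pi\arctan\frac b{\sqrt{1-b^2}}=\frac2\pi\arcsin b\ge\frac p4.$$
The logarithm of the modulus of a bounded analytic function is at most the Poisson integral of its boundary values. Hence $|G(1)|\le\zeta^\mu2^{1-\mu}\le2\zeta^{p/4}$. ∎

### A.3 Proof of Theorem 4.1

Put $L=d\ell$ and divide steps $1,\dots,L$ into $d$ blocks of length $\ell$. The grasps are $+1$, $-1$ and $c$. Grasp $c$ succeeds with probability $\epsilon$ in every pose.

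For $x\in\{\pm1\}^L$, define the object $\theta_x$ as follows. In each cycle, signs $y_1,\dots,y_d$ are uniform subject to $\prod_jy_j=-1$. Independently, each block $j$ has a uniformly random active step $r_j$. At that step, grasp $-y_jx_{r_j}$ succeeds with certainty. In all other cases the grasps $\pm1$ fail. After step $L$, the object topples into an absorbing pose in which only $c$ can succeed.

This is a time-homogeneous toppling chain with at most $12L+1$ poses. A pose records the step, the current sign, the product of the earlier signs, and whether the step precedes, equals or follows the active step of its block. The success probabilities in each pose sum to at most $1+\epsilon$.

Playing $x_t$ at step $t$ succeeds in the first block with $y_j=-1$. Such a block always exists, so $J^*\ge1/L$.

Consider any sequence $a$ of $L$ actions. Let $\bar a_t=a_t$ if $a_t=\pm1$, and $\bar a_t=0$ otherwise. Let $\kappa_j$ and $\rho_j$ be the averages of $|\bar a_t|$ and $\bar a_tx_t$ over block $j$, and put $\rho=\prod_j\rho_j$. Given the signs, the grasps $\pm1$ all fail in block $j$ with probability $1-\kappa_j/2+y_j\rho_j/2$. Every proper nonempty product of signs has mean zero. So if $a$ uses grasp $c$ exactly $n_c$ times, it reaches the absorbing pose with probability
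$$(1-\epsilon)^{n_c}\Bigl[\prod_j(1-\kappa_j/2)-2^{-d}\rho\Bigr]\ge\frac{1-|\rho|}{2\ell}.$$
Leaving that pose takes at least $1/\epsilon$ attempts in expectation. Therefore a cycle policy whose random sequence has $\mathbb E_a|\rho|\le1/2$ satisfies
$$V\ge\frac1{4\ell\epsilon}=\ell L,\qquad\text{and hence}\qquad J\le J^*/\ell.\tag{4}$$

Now let the *null object* use $d$ independent uniform signs. Its winning grasps are uniform and independent of the active steps, so its observable law does not depend on $x$. It has the same law as $\theta_x$ through the first $d-1$ blocks.

Let $\mathcal S$ be the event of no success in those blocks. The remaining evolution depends on the hidden past only through $y_d$. Under the null object $\mathbb E[y_d\mathbf 1_{\mathcal S}]=0$. Under $\theta_x$ we have $y_d=-\prod_{j<d}y_j$, which gives $|\mathbb E[y_d\mathbf 1_{\mathcal S}]|\le\prod_{j<d}|\rho_j|$. The two laws of the cycle length are therefore within total variation distance $\prod_{j<d}|\rho_j|$.

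Draw $x$ uniformly. For fixed $a$, the $\rho_j$ are independent and $\mathbb E|\rho_j|\le\ell^{-1/2}$. Since the camera is constant, the sequence that the algorithm will attempt in a cycle is determined by its internal randomness and the earlier cycle lengths. In a run on the null object, these sequences and the output are independent of $x$.

Couple the null run with the run on $\theta_x$, one cycle at a time. They differ with probability at most $M\ell^{-(d-1)/2}$. In the null run, Markov's inequality shows that the output has $\mathbb E_a|\rho|>1/2$ with probability at most $2\ell^{-d/2}\le2/\ell$. Combining this with (4) and $J\le J^*$ gives
$$\mathbb E_x\mathbb E\bigl[J(\hat\pi)/J^*\bigr]\le3/\ell+M\ell^{-(d-1)/2}.$$
Some $x$ satisfies this bound. For $d\ge4$, attaining $J^*/2$ thus requires $M\ge2^{d(d-1)/2}/4$, while $\log(N/\epsilon)=\Theta(d)$. ∎

### A.4 Proof of Lemma 5.1

Write $\Delta=\Delta(\nu,\theta)$ and $u^i=u_{\sigma^i}$, so that $u^0=1$. By (1), any functions $b_e(o)$ with $|b_e|\le B$ satisfy
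$$\Bigl|(\mathbb E_\nu-\mathbb E_\theta)\sum_{e\in\mathcal E}b_e(o)U_e\Bigr|\le B\Delta.\tag{5}$$
A mark never equals $0$, so $U_{(i,j,h,0)}=u^iu^j$.

**Step 1: The reference plans have small average residual under $\theta$.** Fix $o$ with positive probability under $\theta$, and work in $L^2(\Pr_\theta(\cdot\mid o))$. Given $o$, the pairs $(s_t,\xi_t)$ form a Markov chain on $N(K+1)$ states. By Lemma 4.1, the vectors $u^1,\dots,u^n$ lie within squared distance $\beta$ of a space of dimension at most $D$.

Let $\Gamma$ be their Gram matrix. Its eigenvalues are at most $n$. The sum of all but its $D$ largest eigenvalues is the least total squared distance of the vectors from a space of dimension at most $D$. This sum is thus at most $n\beta$. Using $\log(1+n)\le\sqrt n$ and $\sqrt n\ge D/\beta$, we obtain
$$\log\det(\mathrm{Id}+\Gamma)\le D\log(1+n)+n\beta\le2n\beta.$$

Let
$$r_i=\min_c\Bigl\|u^i-\sum_{1\le j<i}c_ju^j\Bigr\|^2+\|c\|_2^2\in[0,1].$$
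Append the $i$th standard basis vector of $\mathbb R^n$ to $u^i$. The extended vectors have Gram matrix $\mathrm{Id}+\Gamma$, and the $i$th has squared distance $1+r_i$ from the span of its predecessors. Hence $\det(\mathrm{Id}+\Gamma)=\prod_i(1+r_i)$. Since $r\le2\log(1+r)$ on $[0,1]$, we get $\sum_ir_i\le4n\beta$. Averaging over $o$ gives
$$\frac1n\sum_{i=1}^nR_\theta(\sigma^i\mid\sigma^{1:i-1})\le4\beta.\tag{6}$$

**Step 2: Every plan has small residual under $\nu$.** Insert the minimizer for $R_\theta(\sigma^i\mid\sigma^{1:i-1})$ into the corresponding objective under $\nu$. The square expands into products $u^ju^{j'}$ with $j,j'\ge1$ and coefficients of modulus at most $1$. The penalty is a multiple of $u^0u^0$ with coefficient at most $1$. By (5),
$$R_\nu(\sigma^i\mid\sigma^{1:i-1})\le R_\theta(\sigma^i\mid\sigma^{1:i-1})+\Delta.$$
Residuals cannot increase as the list grows, and $\sigma^i$ was chosen greedily. Thus $R_\nu(\sigma\mid\sigma^{1:n})\le R_\nu(\sigma^i\mid\sigma^{1:i-1})$ for all $\sigma$ and $i$. Averaging over $i$ and using (6) gives
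$$R:=\max_\sigma R_\nu(\sigma\mid\sigma^{1:n})\le4\beta+\Delta.\tag{7}$$

**Step 3: The approximations under $\nu$ remain valid under $\theta$.** Fix any plan $\sigma$. For $1\le t\le H$, apply (7) to $\sigma|_t$. This gives
$$g_t=\sum_{i=0}^nc_{t,i}(o)u^i,\qquad|c_{t,i}|\le1,\qquad\|u_{\sigma|_t}-g_t\|_{L^2(\nu)}\le\sqrt R.$$
The same holds at $t=0$ with $g_0=u^0=1$. Define
$$\chi_t=\mathbf 1[\xi_t\ne\sigma_t(o)],\qquad w_t=\chi_tg_{t-1}-g_t.$$
Since $u_{\sigma|_t}=\chi_tu_{\sigma|_{t-1}}$ and $0\le\chi_t\le1$, the triangle inequality gives $\|w_t\|_{L^2(\nu)}\le2\sqrt R$.

The overlays measure $w_t^2$, even though $\sigma$ need not be a reference plan. Indeed,
$$w_t^2=\sum_{i,j,a}\mathbf 1[\sigma_t(o)=a]\,c_{t-1,i}\,(c_{t-1,j}-2c_{t,j})\,U_{(i,j,t,a)}+\sum_{i,j}c_{t,i}\,c_{t,j}\,U_{(i,j,t,0)}.$$
The total coefficient of each $U_e$ has modulus at most $4$. By (5) and (7),
$$\mathbb E_\theta w_t^2\le4R+4\Delta\le16(\beta+\Delta).$$
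These errors add without amplification, because
$$u_\sigma-g_H=\sum_{t=1}^Hw_t\prod_{h>t}\chi_h.$$
It follows that $\mathbb E_\theta|u_\sigma-g_H|\le4H\sqrt{\beta+\Delta}$.

We also have $\mathbb E_\nu|u_\sigma-g_H|\le\sqrt R\le2\sqrt{\beta+\Delta}$. Since $u^i=U_{(i,0,1,0)}$, inequality (5) gives $|\mathbb E_\nu g_H-\mathbb E_\theta g_H|\le\Delta$. Altogether,
$$|\mathbb E_\nu u_\sigma-\mathbb E_\theta u_\sigma|\le(4H+2)\sqrt{\beta+\Delta}+\Delta.$$
If $\Delta\le1$, this is at most $7H\sqrt{\beta+\Delta}$. If $\Delta>1$, the claim holds because its left side is at most $1$. ∎

### A.5 Proof of Theorem 5.1

We first bound the cumulative prediction error. By (1), each likelihood $P_\theta^e(Y)$, including that of $Y=\dagger$, is the probability of a set of paths $(s,o,\xi)$ that does not depend on $\theta$. The probability of a path is a product of $3H$ factors, each affine and nonnegative on $\Theta$.

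Put $\kappa=1/(3HM+1)$. The set $(1-\kappa)\theta^*+\kappa\Theta$ has $Q_1$-measure $\kappa^q$. On this set, each factor is at least $1-\kappa$ times its value at $\theta^*$. Bayes' rule therefore gives, for every sequence of experiments and outcomes,
$$\prod_{k=1}^MP^{e_k}_{\nu_k}(Y_k)=\int\prod_{k=1}^MP^{e_k}_\theta(Y_k)\,dQ_1\ge\kappa^q(1-\kappa)^{3HM}\prod_{k=1}^MP^{e_k}_{\theta^*}(Y_k).$$
Here the overlays of round $k$ use the reference plans of that round. Take logarithms and expectations, and use $(1-\kappa)^{3HM}\ge\exp(-1)$. Since $e_k$ is uniform given the past,
$$\sum_{k=1}^M\mathbb E\Bigl[\frac1{|\mathcal E|}\sum_e\mathrm{KL}(P^e_{\theta^*}\,\|\,P^e_{\nu_k})\Bigr]\le1+q\log(3HM+1).$$
Pinsker's inequality, Jensen's inequality and (2) now give
$$\frac1M\sum_{k=1}^M\mathbb E\,\Delta(\nu_k,\theta^*)\le\beta.$$

Let $\zeta=\max_\sigma|\hat F(\sigma,p)-F_{\theta^*}(\sigma,p)|$. We have $\hat F(\sigma,p)=\frac1M\sum_k\mathbb E_{\nu_k}u_\sigma$. Applying Lemma 5.1 in each round, and then Jensen's inequality, gives
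$$\mathbb E\zeta\le7H\sqrt{2\beta}\le(\alpha/2)^{4m}.$$
By Lemma 4.2 and concavity, the expected maximum error at $z=1$ is at most $2(\mathbb E\zeta)^{1/(4m)}\le\alpha$.

It remains to bound $M$. Put $x=2|\mathcal E|^2/\beta^2$, so that (2) gives $M=O(xq\log(2xqH))$. Since $|\mathcal E|=(n+1)^2H(K+1)$ and $n=\lceil(D/\beta)^2\rceil$,
$$\log x=O\bigl(\log(2H)\log(2HNK)\log(1/\beta)\bigr).$$
Substituting $\log(1/\beta)=8m\log(2/\alpha)+\log(100H^2)$ and $q\le N(N+I+K)$ proves the claim. ∎

### A.6 Proof of Theorem 5.2

Let $\tau$ denote the length of a cycle. For a plan $\sigma$, define
$$W(\sigma)=\sum_{h=0}^{H-1}F_{\theta^*}(\sigma|_h,1)=\mathbb E\min(\tau,H),\qquad W^*=\min_\sigma W(\sigma)\ge1.$$

We first show that $J^*\le1/W^*$. Fix any policy, with cycle lengths $\tau_1,\tau_2,\dots$ and $S_T$ successes by time $T$. Given its internal randomness and the earlier cycles, it follows some plan for the first $H$ steps of cycle $i$. Hence $\min(\tau_i,H)$ has conditional mean at least $W^*$. The event $\{i\le S_T+1\}$ is determined by the earlier cycles, so
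$$W^*(\mathbb ES_T+1)\le\mathbb E\sum_{i\le S_T+1}\min(\tau_i,H)\le T+H.$$
Dividing by $T$ and letting $T\to\infty$ proves the claim.

A uniformly random grasp succeeds with probability at least $\epsilon/K$ in every pose. Random grasps therefore finish a cycle within $K/\epsilon\le\eta H/2$ attempts in expectation. In particular, POE takes at most $2HM$ attempts in expectation. Failure probabilities do not increase with the number of steps, so $F_{\theta^*}(\hat\sigma,1)\le W(\hat\sigma)/H$. Thus
$$V(\hat\pi)\le W(\hat\sigma)+\frac K\epsilon F_{\theta^*}(\hat\sigma,1)\le(1+\eta/2)\,W(\hat\sigma).$$

Let $Z=\max_\sigma|\hat F(\sigma,1)-F_{\theta^*}(\sigma,1)|$. The choice of $\hat\sigma$ gives $W(\hat\sigma)\le W^*+2HZ\le(1+2HZ)W^*$. Consequently,
$$J(\hat\pi)\ge\frac{J^*}{(1+\eta/2)(1+2HZ)}\ge(1-\eta/2-2HZ)\,J^*.$$
Theorem 5.1 gives $2H\,\mathbb EZ\le\eta/2$, so $\mathbb EJ(\hat\pi)\ge(1-\eta)J^*$. The bound on $M$ follows from the same theorem, because $\log(2HNK)$ and $\log(2/\alpha)$ are both $O(\log(2NK/\epsilon\eta))$.

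Finally, let exploration end at time $T_0$. Given the exploration history, Wald's identity shows that $\hat\pi$ collects at least $(T-T_0)_+J(\hat\pi)-1$ successes by time $T$ in expectation. Since $J(\hat\pi)\le1$ and $\mathbb ET_0\le2HM$, the expected total is at least $T(1-\eta)J^*-2HM-1$. This is the stated regret bound. ∎
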